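\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\es}{\epsilon_*}
\begin{document}

\title{Optimal Fairness for Data Valuation in Horizontal Federated Learning without a Completion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A federated learning server usually hears from only $m$ of its $N$ clients in each round, which makes it hard to reward them fairly. Fan et al.\ addressed this by completing a matrix of coalition utilities. Their main theorem asserts $(4\delta/N)$-Shapley fairness under the hypothesis that the completion error is at most $\delta$. We show that their argument yields only $4\delta$, that the factor $1/N$ is false, and that no completion makes $\delta$ small in general. We then propose the corrected federated Shapley value, which needs no completion hypothesis and no extra communication. For Lipschitz and smooth losses, its error is of order $(\log N)/N$ times an explicit function of the learning rates. With a learning rate of order $1/\sqrt T$, this error vanishes as the number of rounds $T$ grows, while the worst-case $\delta$ of every completion stays of order at least $N/m$. A lower bound for all valuation rules shows that the error for each client is minimax optimal up to a constant factor whenever the normalized learning rates are bounded and their squares sum to $O(N)$.
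\end{abstract}

\begin{IEEEkeywords}
contribution evaluation, fairness, federated learning, minimax rate
\end{IEEEkeywords}

\section{Introduction}

Federated learning lets several data owners, called clients, train one model without pooling their data~\cite{mcmahan}. Clients have little reason to take part unless their rewards reflect what they supply. The Shapley value~\cite{shapley} is the standard way to make this requirement precise.

To avoid retraining, the federated Shapley value (FedSV) of Wang \textit{et al.}~\cite{wang} values each round separately and adds the results. A client that is not selected in a round gets nothing for it, so two clients with the same data can be paid very differently. Fan \textit{et al.}~\cite{fan} therefore took as their target the Shapley value of the game among \emph{all} clients. They estimate the unobserved utilities by low-rank matrix completion and call the result the completed federated Shapley value (ComFedSV). Their main theorem bounds its unfairness in terms of the completion error $\delta$.

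That theorem does not bound $\delta$, so it leaves open how fair a valuation computed from one training run can be. We answer this question. Instead of recovering the utilities accurately, we predict them from old updates and use the selected clients to correct the Shapley value of the prediction. The remaining errors then nearly cancel across rounds. The main difficulty is that coalitions with more than $m$ members carry most of the Shapley weight and are never observed after the first round, so importance weighting of coalitions is not available. Our contributions are as follows.
\begin{enumerate}
\item We give a counterexample to the bound $4\delta/N$ of \cite[Theorem~1]{fan} (Observation~\ref{obs}).
\item We define the corrected federated Shapley value (CorFedSV). Its error depends on an $\ell_2$ norm of the prediction errors, where $\delta$ is an $\ell_1$ norm, and it carries a further factor $(\log N)/N$ (Proposition~\ref{prop:any}).
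\item We prove a fairness guarantee that assumes nothing about completion, rank or convexity, and in which additivity is exact (Theorem~\ref{thm:main}).
\item We prove a matching lower bound for every valuation rule, and a lower bound on $\delta$ for every completion (Theorem~\ref{thm:low}). An additional factor that our guarantee incurs for large learning rates cannot be removed (Proposition~\ref{prop:gamma}).
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work. Sections~\ref{sec:fl} and~\ref{sec:fair} fix the training model and the notion of fairness. Section~\ref{sec:com} examines the guarantee for ComFedSV, and Section~\ref{sec:cor} presents CorFedSV and our results. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}

\subsection{Shapley-value-based Data Valuation}
Ghorbani and Zou~\cite{ghorbani} and Jia \textit{et al.}~\cite{jia} applied the Shapley value to training data. Among the methods that avoid retraining, FedSV~\cite{wang}, In-Run Data Shapley~\cite{inrun} and FLContrib~\cite{ghosh} give zero credit to anyone absent from a round. They thus value a game that depends directly on who was selected. To our knowledge, \cite[Theorem~1]{fan} is the only earlier fairness guarantee for the game among all clients under client sampling, and no lower bound was known.

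Tamine \textit{et al.}~\cite{tamine} showed that the Shapley value has scale $(\log N)/N$ when the utility is a smooth function of an average of independently drawn players. The same harmonic sum appears in our bounds. Their work concerns a single game in which every coalition can be evaluated.

\subsection{Prediction and Correction}
Correcting a prediction by an inverse-probability-weighted residual is a standard device of survey sampling, built on~\cite{ht}. SAGA~\cite{saga} and FedVARP~\cite{fedvarp} use stored gradients in this way for optimization. Witter \textit{et al.}~\cite{witter} and Liu \textit{et al.}~\cite{liu} compute the value of a surrogate game and correct it by sampling coalitions. We borrow this general plan, but cannot sample large coalitions. Our lower bounds adapt two classical tools: the hidden bumps used by Bakhvalov~\cite{bakhvalov} for randomized quadrature, and the limited independence of random polynomials~\cite{shamir}.

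\section{Federated Learning}\label{sec:fl}

We use the model of~\cite{fan}. The clients form the set $I=\{1,\dots,N\}$. Client $j$ has a loss $F_j:\R^n\to\R$, and the server has a test loss $F_c$. For vectors $x_j$ we write $\bar x_S=|S|^{-1}\sum_{j\in S}x_j$, with $\bar x_\emptyset=0$. In round $t=1,\dots,T$, \texttt{FedAvg} selects a set $I_t$ and performs
\[
x_j^t=-\eta_t\nabla F_j(w^t),\qquad w^{t+1}=w^t+\bar x^t_{I_t}.
\]

\begin{ass}\label{ass}
The functions $F_1,\dots,F_N,F_c$ are $L_1$-Lipschitz and have $L_2$-Lipschitz gradients. The learning rates $\eta_t>0$ are deterministic and non-increasing. We have $I_1=I$. For $t\ge2$, the set $I_t$ is uniform among the $m$-subsets of $I$ and independent of the past, where $2\le m<N$.
\end{ass}

The regularity conditions are those of \cite[Proposition~1]{fan} with convexity removed, and $I_1=I$ is \cite[Assumption~1]{fan}. Assumption~\ref{ass} holds throughout. An \emph{instance} is a choice of losses that satisfies it, together with $w^1$.

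The \emph{transcript} consists of $w^1$, the sets $I_t$ and the updates $x_j^t$ with $j\in I_t$. A \emph{valuation rule} is a possibly randomized map from the transcript to a vector $s\in\R^N$. It may use $F_c$ and all the parameters in Assumption~\ref{ass}. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Fairness in Data Valuation}\label{sec:fair}

Put $f_t(x)=F_c(w^t)-F_c(w^t+x)$. The utility of a coalition $S$ in round $t$ is $U_t(S)=f_t(\bar x_S^t)$, and $U=\sum_tU_t$. The Shapley value of a game $V$ is
\[
\mathrm{Sh}_i(V)=\frac1N\sum_{S\subseteq I\setminus\{i\}}\binom{N-1}{|S|}^{-1}\bigl[V(S\cup\{i\})-V(S)\bigr].
\]
The ground truth of~\cite{fan} is $\phi_i=\mathrm{Sh}_i(U)=\sum_t\phi_{t,i}$, where $\phi_{t,i}=\mathrm{Sh}_i(U_t)$.

\begin{defi}[$\epsilon$-Shapley fairness~\cite{fan}]\label{def:fair}
A valuation $s$ is $\epsilon$-Shapley-fair if it has the following properties.
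\begin{enumerate}
\item \textbf{Symmetry.} If $U(S\cup\{i\})=U(S\cup\{j\})$ for all $S\subseteq I\setminus\{i,j\}$, then $|s_i-s_j|\le\epsilon$.
\item \textbf{Zero element.} If $U(S\cup\{i\})=U(S)$ for all $S$, then $s_i\le\epsilon$.
\item \textbf{Additivity.} If a splitting $F_c=F_c'+F_c''$ of the test loss gives $U=U'+U''$, then the corresponding valuations satisfy $|s_i-s_i'-s_i''|\le\epsilon$ for all $i$.
\end{enumerate}
\end{defi}

The valuation $s=0$ has all three properties. A useful guarantee must therefore say more, and a lower bound must concern some further property. We bound $|s_i-\phi_i|$ itself, as the proof in~\cite{fan} does. For lower bounds we use the following weak requirement.

\begin{defi}[$\epsilon$-order]
A valuation $s$ is $\epsilon$-ordered if $s_i>s_j$ whenever $\phi_i-\phi_j>\epsilon$ and $U(S\cup\{i\})>U(S\cup\{j\})$ for all $S\subseteq I\setminus\{i,j\}$.
\end{defi}

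\section{Completed Federated Shapley Value}\label{sec:com}

The utility matrix has entries $\mathcal U_{t,S}=U_t(S)$, and the entry $(t,S)$ is observed when $S\subseteq I_t$. For a rank parameter $r\ge1$ and a weight $\lambda>0$, ComFedSV minimizes
\begin{equation}\label{eq:mc}
\sum_t\sum_{S\subseteq I_t}\bigl(\mathcal U_{t,S}-(WH^\top)_{t,S}\bigr)^2+\lambda\bigl(\|W\|_F^2+\|H\|_F^2\bigr)
\end{equation}
over matrices $W,H$ with $r$ columns. It returns the Shapley value of the sum of the rows of $WH^\top$. It is called $\delta$-completed if $\|\mathcal U-WH^\top\|_1\le\delta$, where $\|\cdot\|_1$ is the largest absolute column sum.

Theorem~1 of~\cite{fan} asserts that a $\delta$-completed ComFedSV is $(4\delta/N)$-Shapley-fair. (It has a second hypothesis, used only for additivity.) Its proof bounds $\sum_{S\subseteq I\setminus\{i\}}\binom{N-1}{|S|}^{-1}$ by $1$, but this sum equals $N$. With that step repaired, the proof gives $|s_i-\phi_i|\le2\delta$ and $4\delta$-fairness. The factor $1/N$ cannot be recovered.

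\begin{obs}[Unfairness of ComFedSV]\label{obs}
Let $m\le N/2$, $r\ge1$ and $\lambda>0$. For suitable $L_1,L_2$, there are an instance with $T=2$ and a number $\delta>0$ such that $U=0$, while every minimizer of~\eqref{eq:mc} is $\delta$-completed and gives client $1$ a value of at least $\delta/6$. Hence the zero element property with $\epsilon=4\delta/N$ fails for $N>24$.
\end{obs}

\section{Corrected Federated Shapley Value}\label{sec:cor}

We first define the valuation for arbitrary predictions and bound its error. We then choose the predictions, state the fairness guarantee and show that it is optimal. Computation is discussed last.

Put $p=m/N$, $K=\lceil N/m\rceil$ and $H_N=\sum_{k=1}^N1/k$. Divide the rounds into consecutive \emph{epochs} $E_1,E_2,\dots$ of $K$ rounds each, the last possibly shorter. Define
\[
a_b=\sum_{t\in E_b}\eta_t,\qquad \psi(a)=a\min\{1,L_2a\},\qquad \Psi=\Bigl(\sum_b\psi(a_b)^2\Bigr)^{1/2}.
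\]
Our results are stated in terms of
\begin{equation}\label{eq:rate}
\es=L_1^2\,\frac{H_N}{N}\,\Psi,\qquad
\Gamma=1+L_2\eta_1+L_2\Bigl(\frac1N\sum_t\eta_t^2\Bigr)^{1/2}.
\end{equation}

\subsection{Correcting a Completion}

Suppose that before each round $t\ge2$ the server predicts every update $x_j^t$ by a vector $y_j^t$ with $\|y_j^t\|\le\eta_tL_1$. Set $y_j^1=x_j^1$ and $e_j^t=x_j^t-y_j^t$. The predictions give the completed game $\hat U_t(S)=f_t(\bar y_S^t)$, with Shapley value $\hat\phi_{t,i}=\mathrm{Sh}_i(\hat U_t)$. Let
\[
d_{t,k}(v,x)=f_t\bigl(v+(x-v)/k\bigr)-f_t(v).
\]
This is the marginal utility of an update $x$ that joins $k-1$ updates with mean $v$.

In each round $t>K$, the server draws a uniform ordering of $I$ among those in which the members of $I_t$ come first. For a client $i$, delete $i$ from this ordering and let $S_k$ consist of the first $k-1$ remaining clients. The mean update of $S_k$ is estimated by
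\[
v_k=\bar y^t_{S_k}+\bar e^t_{S_k\cap I_t},\qquad k=1,\dots,N.
\]
Thus the mean residual of the selected members stands in for that of the whole coalition.

\begin{defi}[CorFedSV]
The corrected federated Shapley value is $s_i=\sum_{t}\hat\phi_{t,i}+\sum_{t>K}\Delta_{t,i}$, where
\begin{equation}\label{eq:corr}
\Delta_{t,i}=\frac1N\sum_{k=1}^N\Bigl[d_{t,k}(v_k,y_i^t)-d_{t,k}(\bar y^t_{S_k},y_i^t)
+\frac{\one\{i\in I_t\}}{p}\bigl(d_{t,k}(v_k,x_i^t)-d_{t,k}(v_k,y_i^t)\bigr)\Bigr].
\end{equation}
\end{defi}

Only uploaded updates occur in~\eqref{eq:corr}, and training is unchanged. We measure the prediction error in each epoch by
\[
M_{j,1}=\sum_{t\in E_1}\|e_j^t\|,\qquad M_{j,b}=K\max_{t\in E_b}\|e_j^t\|\quad(b\ge2).
\]
For a fixed $q\ge2$, write $\|X\|_{L^q}=(\E|X|^q)^{1/q}$ and put
\[
\delta_b=\max_j\|M_{j,b}\|_{L^q},\qquad \mathcal D_2=\Bigl(\sum_b\delta_b^2\Bigr)^{1/2},\qquad \mathcal D_q=\Bigl(\sum_b\delta_b^q\Bigr)^{1/q}.
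\]

\begin{prop}[Arbitrary predictions]\label{prop:any}
For every client $i$ and every $q\ge2$,
\[
\|s_i-\phi_i\|_{L^q}\le C\,\Gamma L_1\frac{H_N}{N}\bigl(\sqrt q\,\mathcal D_2+q\,\mathcal D_q\bigr).
\]
\end{prop}

For comparison, the Lipschitz bound on the error in one column of the completed matrix is $L_1\sum_b\delta_b$. The proof of Proposition~\ref{prop:any} uses only two facts about the updates: their norms are at most $\eta_tL_1$, and they are fixed before $I_t$ is drawn. It therefore also covers stochastic or multi-step updates with these properties.

\subsection{Fairness Guarantee}

For $t\ge2$, let $\tau$ be the last round before $t$ in which client $j$ was selected. From now on we use the predictions
\begin{equation}\label{eq:stale}
y_j^t=(\eta_t/\eta_\tau)\,x_j^\tau=-\eta_t\nabla F_j(w^\tau).
\end{equation}

\begin{prop}[Stored updates]\label{prop:stale}
The predictions~\eqref{eq:stale} satisfy $\mathcal D_2\le Cq^{3/2}L_1\Psi$ and $\mathcal D_q\le CqL_1\Psi$ for every $q\ge2$.
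\end{prop}

\begin{theorem}[Fairness Guarantee]\label{thm:main}
Under Assumption~\ref{ass}, CorFedSV satisfies
\[
\|s_i-\phi_i\|_{L^q}\le Cq^2\,\Gamma\es\qquad\text{for all }i\in I\text{ and }q\ge2.
\]
For every $\nu\in(0,1)$, with probability at least $1-\nu$ it is $\epsilon$-Shapley-fair and $\epsilon$-ordered with $\epsilon=C\,\Gamma\es\ln^2(N/\nu)$. Additivity holds exactly when the same orderings are used for all test losses.
\end{theorem}

We have $\Gamma\le3$ whenever $L_2\eta_1\le1$ and $L_2^2\sum_t\eta_t^2\le N$. This includes every constant learning rate $\eta\le L_2^{-1}\min\{1,\sqrt{N/T}\}$. For a constant learning rate and $T\ge K$,
\[
\es=\Theta\Bigl(L_1^2\,\frac{\log N}{N}\,\eta\sqrt{TK}\,\min\{1,L_2K\eta\}\Bigr).
\]
For the schedule $\eta_t=2/(\mu(\gamma+t))$ of \cite[Proposition~2]{fan}, where $\gamma\ge1$, we have $a_1\le2H_K/\mu$ and $a_b\le2/(\mu(b-1))$ for $b\ge2$. Hence $\Psi\le2(H_K+2)/\mu$ and $\Gamma\le1+4L_2/\mu$, and the guarantee is uniform in $T$.

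\subsection{Optimality}

\begin{theorem}[Lower Bound]\label{thm:low}
Let $T\ge2$, $m\le N/2$ and $\eta_2\ge\eta_1/2$.
\begin{enumerate}
\item For every valuation rule there is an instance on which, with probability at least $c$, clients $1$ and $2$ violate $(c\,\es)$-order. In particular, $\max_i\E|s_i-\phi_i|\ge c^2\es/2$.
\item For every estimate $\hat{\mathcal U}$ of the utility matrix computed from the transcript, there is an instance with
\[
\E\|\mathcal U-\hat{\mathcal U}\|_1\ge c\,L_1^2\,\Psi^2/\psi(a_1).
\]
\end{enumerate}
The instances have dimension $n=3$ and a linear test loss.
\end{theorem}

Under these conditions and $\Gamma=O(1)$, the minimax error for a client is therefore $\Theta(\es)$. Part~2 shows how much is lost by passing through the completion error. For every completion method, the worst-case expected value of $4\delta$ exceeds $\es$ by a factor of order at least
\[
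\frac{N}{\log N}\cdot\frac{\Psi}{\psi(a_1)}.
\]
The second factor is at least $1$, and it has order $\sqrt{T/K}$ for a constant learning rate and $T\ge K$. For example, let $\eta=1/(L_2\sqrt T)$ and $T\ge K^2$. Then
\[
\es=\Theta\Bigl(\frac{L_1^2}{L_2}\,\frac{\log N}{N}\,\frac{K^{3/2}}{\sqrt T}\Bigr),\qquad\text{whereas in the worst case}\qquad \E\,\delta\ge c\,\frac{L_1^2}{L_2}\,K .
\]

The last term of $\Gamma$ comes from the curvature of the test loss, which biases the estimates for large coalitions. No rule avoids this effect.

\begin{prop}[Large learning rates]\label{prop:gamma}
Let $T\ge2$, $N\ge Cm$ and $\eta_t=1/L_2$ for all $t$. For every valuation rule there is an instance, in a dimension depending on $m$ and $T$, with
\[
\E|s_1-\phi_1|\ge c\,\frac{L_1^2}{L_2}\,\frac{\ln(N/m)}{N}\,\frac{T}{\sqrt m}.
\]
\end{prop}

For this learning rate $\Psi\le\sqrt{KT}/L_2$, so
\[
\Gamma\es\le2\es+\frac{L_1^2}{L_2}\frac{H_N}{N}\,T\sqrt{2/m}.
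\]
If $N$ is large and $m\le\sqrt N$, Theorem~\ref{thm:low} and Proposition~\ref{prop:gamma} thus show that the minimax error is $\Theta(\Gamma\es)$ for every $T\ge2$. Its growth changes from $\sqrt T$ to $T$ when $T$ has order $N$.

\subsection{Estimating CorFedSV}

The corrections~\eqref{eq:corr} take $O(N^2)$ evaluations of the test loss per round. The game $\hat U_t$ is known to the server, so $\hat\phi_{t,i}$ can be estimated from $J$ independent uniform permutations with $O(JN)$ further evaluations. In such a permutation the position $k$ of client $i$ is uniform, and its marginal utility has absolute value at most $2L_1^2\eta_t/k$. The marginal utility therefore has second moment at most $7L_1^4\eta_t^2/N$. Given the transcript, the sampling errors are centered and independent across rounds. They add at most $7L_1^4\sum_t\eta_t^2/(NJ)$ to the mean squared error. Hence
\[
J\ge\frac{7N\sum_t\eta_t^2}{H_N^2\Psi^2}
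\]
preserves the bound of Theorem~\ref{thm:main} for $q=2$. In the example $\eta=1/(L_2\sqrt T)$ above, $J=O(NT)$ is enough.

\section{Conclusion and Future Directions}

We replaced a fairness guarantee that was conditional on accurate matrix completion by an unconditional one. Its error for each client is optimal up to a constant under the conditions of Theorem~\ref{thm:low} when $\Gamma=O(1)$, and also in a regime where $\Gamma$ is unbounded. The results are theoretical, and we have not optimized the constants.

Three questions remain open. Our hard instances are nonconvex, so convex losses may allow a smaller error. We have not determined the minimax rate for every schedule with large $\Gamma$. Finally, the guarantee for all clients at once carries a factor $\ln^2(N/\nu)$ that our lower bound does not match.

\appendices

\section{Derivation of Observation~\ref{obs}}

Let $G(S)=g\cdot\one\{1\in S,\ |S|>m\}$, where $g>0$ is so large that $\|G\|_2\ge2\lambda$. Take $n=N$, $w^1=0$, $\eta_1=\eta_2=1$, and let $F_j(w)$ be minus the $j$th coordinate of $w$. For $S\ne\emptyset$, the coalition models are $\one_S/|S|$ in round $1$ and $w^2+\one_S/|S|$ in round $2$, where $w^2=\one_I/N$. These points are distinct and nonzero. So there is a smooth, compactly supported $F_c$ with
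\[
F_c(0)=0,\qquad F_c(\one_S/|S|)=-G(S),\qquad F_c(w^2+\one_S/|S|)=F_c(w^2)+G(S).
\]
Then $U_1=G$ and $U_2=-G$, so $U=0$. The first row of $\mathcal U$ is fully observed, and the observed entries of the second row are zero.

Let $W_1,W_2$ be the rows of $W$, and put $z=HW_1^\top$. Since $\|W_1\|^2+\|H\|_F^2\ge2\|z\|_2$, the objective~\eqref{eq:mc} is at least
\[
\|G-z\|_2^2+2\lambda\|z\|_2+\lambda\|W_2\|^2.
\]
This expression has the unique minimizer $W_2=0$, $z=\alpha G$, where $\alpha=1-\lambda/\|G\|_2\ge1/2$. A rank-one factorization with $\|W_1\|=\|H\|_F$ attains the same value in~\eqref{eq:mc}. Thus, for every minimizer, $WH^\top$ has rows $\alpha G$ and $0$. Its column errors are at most $(2-\alpha)g\le\delta:=3g/2$. Client $1$ receives $\alpha g(N-m)/N\ge g/4=\delta/6$. \qed

\section{Proof for Proposition~\ref{prop:any}}

We use the following inequality of Pinelis \cite[Theorem~4.1]{pinelis}. If $(D_t)$ is a real martingale difference sequence, $\E_t$ is expectation given the past, and $q\ge2$, then
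\begin{equation}\label{eq:pin}
\Bigl\|\sum_tD_t\Bigr\|_{L^q}\le C\sqrt q\,\Bigl\|\Bigl(\sum_t\E_tD_t^2\Bigr)^{1/2}\Bigr\|_{L^q}+Cq\,\bigl\|\max_t|D_t|\bigr\|_{L^q}.
\end{equation}
Fix $i$, and put
\[
h=H_N/N,\qquad \Lambda=L_1(1+7L_2\eta_1),\qquad \sigma_t^2=\frac1{N-1}\sum_{j\ne i}\|e_j^t\|^2.
\]
Let $\E_t$ condition on everything before the draw of $I_t$, including all the updates and predictions of round $t$. We omit the index $t$ when the round is fixed.

\emph{Step 1: sensitivity of a marginal utility.}
Let $R=\eta_tL_1$, and suppose that $\|x\|,\|x'\|\le R$ and $\|v\|,\|v'\|\le3R$. These bounds hold for all the arguments used below. We have
\[
\nabla_vd_k(v,x)=(1-1/k)\bigl[\nabla f(v+(x-v)/k)-\nabla f(v)\bigr]-\nabla f(v)/k,
\]
so $\|\nabla_vd_k(v,x)+\nabla f(0)/k\|\le7L_2R/k$. Integration along a segment and the Lipschitz property of $f$ give
\begin{align}
\bigl|d_k(v,x)-d_k(v',x)+\langle\nabla f(0),v-v'\rangle/k\bigr|&\le7L_2R\,\|v-v'\|/k,\label{eq:lin}\\
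|d_k(v,x)-d_k(v',x')|&\le\Lambda\bigl(\|v-v'\|+\|x-x'\|\bigr)/k.\label{eq:lip}
\end{align}
If $S_k$ is a uniform $(k-1)$-subset of $I\setminus\{i\}$, then
\begin{equation}\label{eq:diff}
\phi_{t,i}-\hat\phi_{t,i}=\frac1N\sum_{k=1}^N\E_{S_k}\bigl[d_k(\bar x_{S_k},x_i)-d_k(\bar y_{S_k},y_i)\bigr].
\end{equation}
By~\eqref{eq:lip}, its absolute value is at most $\Lambda h\bigl(\|e_i\|+\frac1{N-1}\sum_{j\ne i}\|e_j\|\bigr)$. The first epoch therefore contributes at most $2\Lambda h\delta_1$ to $\|s_i-\phi_i\|_{L^q}$.

\emph{Step 2: bias of a correction.}
Let $t>K$ and $\chi=\one\{i\in I_t\}$. Under $\E_t$, the server's ordering is a uniform permutation of $I$. The order of the clients other than $i$ is thus uniform and independent of the position of $i$, and hence of $\chi$. The set $I_t\setminus\{i\}$ consists of the first $m-\chi$ clients in this order.

Let $\Delta^*$ be~\eqref{eq:corr} with $\bar x_{S_k}$ in place of $v_k$. By independence and~\eqref{eq:diff}, $\E_t\Delta^*=\phi_{t,i}-\hat\phi_{t,i}$. Put $\zeta_k=v_k-\bar x_{S_k}=\bar e_{S_k\cap I_t}-\bar e_{S_k}$, and condition also on $\chi$. If $k-1\le m-\chi$, then $\zeta_k=0$. Otherwise $\zeta_k$ is the difference of the means of two uniform subsets of $I\setminus\{i\}$, each of size at least $m-1$. These means have the same expectation, and each has variance at most $\sigma_t^2/(m-1)$. In both cases,
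\begin{equation}\label{eq:zeta}
\E_t[\zeta_k\mid\chi]=0,\qquad \E_t\bigl[\|\zeta_k\|\bigm|\chi\bigr]\le3\sigma_t/\sqrt m.
\end{equation}
The terms of~\eqref{eq:corr} that contain $v_k$ have weights $1-\chi/p$ and $\chi/p$, which sum to $1$. So~\eqref{eq:lin} gives
\[
\Bigl|\Delta_{t,i}-\Delta^*+\frac1N\sum_k\frac{\langle\nabla f(0),\zeta_k\rangle}{k}\Bigr|\le\Bigl(1+\frac{2\chi}p\Bigr)\frac{7L_2R}{N}\sum_k\frac{\|\zeta_k\|}{k}.
\]
By~\eqref{eq:zeta}, the bias $B_t=\E_t\Delta_{t,i}-(\phi_{t,i}-\hat\phi_{t,i})$ satisfies $|B_t|\le63hL_1L_2\eta_t\sigma_t/\sqrt m$.

For every $j$ we have $K\sum_{t>K}\|e_j^t\|^2\le\sum_bM_{j,b}^2$. The triangle inequality in $L^{q/2}$ yields
\begin{equation}\label{eq:sq}
\Bigl\|\Bigl(K\sum_{t>K}\|e_i^t\|^2\Bigr)^{1/2}\Bigr\|_{L^q}\le\mathcal D_2,\qquad
\Bigl\|\Bigl(K\sum_{t>K}\sigma_t^2\Bigr)^{1/2}\Bigr\|_{L^q}\le\mathcal D_2.
\end{equation}
The Cauchy--Schwarz inequality and $mK\ge N$ now give
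\begin{equation}\label{eq:bias}
\Bigl\|\sum_{t>K}B_t\Bigr\|_{L^q}\le63hL_1L_2\Bigl(\frac1N\sum_t\eta_t^2\Bigr)^{1/2}\mathcal D_2.
\end{equation}

\emph{Step 3: fluctuation of the corrections.}
For $t>K$, put $D_t=\Delta_{t,i}-\E_t\Delta_{t,i}$ and $Z_t=H_N^{-1}\sum_k\|\bar e_{S_k\cap I_t}\|/k$. By~\eqref{eq:lip},
\[
|\Delta_{t,i}|\le\Lambda h\bigl(Z_t+\chi\|e_i^t\|/p\bigr).
\]
Jensen's inequality gives $\E_tZ_t^r\le\frac1{N-1}\sum_{j\ne i}\|e_j^t\|^r$ for every $r\ge1$. Since $1/p\le K$,
\[
\E_tD_t^2\le2\Lambda^2h^2\bigl(\sigma_t^2+K\|e_i^t\|^2\bigr),\qquad |D_t|\le\Lambda h\bigl(Z_t+\sigma_t+2K\|e_i^t\|\bigr).
\]
For $t\in E_b$, both $\E Z_t^q$ and $\E\sigma_t^q$ are at most $(\delta_b/K)^q$. Also $\max_{t>K}(K\|e_i^t\|)^q\le\sum_bM_{i,b}^q$. Bounding maxima by sums of $q$th powers, we get $\|\max_t|D_t|\|_{L^q}\le4\Lambda h\mathcal D_q$. Then~\eqref{eq:pin} and~\eqref{eq:sq} imply
\begin{equation}\label{eq:fluct}
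\Bigl\|\sum_{t>K}D_t\Bigr\|_{L^q}\le C\Lambda h\bigl(\sqrt q\,\mathcal D_2+q\,\mathcal D_q\bigr).
\end{equation}
Finally,
\[
s_i-\phi_i=\sum_{t\in E_1}(\hat\phi_{t,i}-\phi_{t,i})+\sum_{t>K}(B_t+D_t).
\]
The proposition follows from Step~1, \eqref{eq:bias} and~\eqref{eq:fluct}. \qed

\section{Proofs for Proposition~\ref{prop:stale} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:stale}]
Since $\|w^{l+1}-w^l\|\le\eta_lL_1$, the predictions~\eqref{eq:stale} satisfy
\[
\|e_j^t\|\le\eta_tL_1\min\Bigl\{2,\ L_2\sum_{l=\tau}^{t-1}\eta_l\Bigr\}.
\]
Hence $\delta_1\le2L_1\psi(a_1)$.

Let $b\ge2$, and let $G$ be the least $g\ge1$ such that $j$ is selected in epoch $b-g$. It exists because $I_1=I$, and $\PP(G\ge g)\le(1-p)^{K(g-1)}\le e^{1-g}$. The sequence $(a_b)$ is non-increasing. For $t\in E_b$ we therefore have $K\eta_t\le a_{b-1}\le a_{b-G}$ and $\sum_{l=\tau}^{t-1}\eta_l\le(G+1)a_{b-G}$. It follows that $M_{j,b}\le L_1(G+1)\psi(a_{b-G})$, and so
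\[
\delta_b^q\le L_1^q\sum_{g=1}^{b-1}e^{1-g}(g+1)^q\psi(a_{b-g})^q,\qquad
\delta_b^2\le L_1^2\sum_{g=1}^{b-1}e^{2(1-g)/q}(g+1)^2\psi(a_{b-g})^2.
\]
The second bound follows from the first because $x\mapsto x^{2/q}$ is subadditive. Sum over $b$ and use
\[
\sum_b\psi(a_b)^q\le\Psi^q,\qquad\sum_{g\ge1}e^{1-g}(g+1)^q\le(Cq)^q,\qquad\sum_{g\ge1}e^{2(1-g)/q}(g+1)^2\le Cq^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:any} and~\ref{prop:stale} give the moment bound. Take $q=2\ln(N/\nu)$, which is at least $2$ because $N\ge3$. By Markov's inequality, $|s_i-\phi_i|$ exceeds $e$ times this bound with probability at most $e^{-q}\le\nu/N$. So $\max_i|s_i-\phi_i|\le\epsilon/2$ with probability at least $1-\nu$. The Shapley value $\phi$ has the symmetry and zero element properties exactly. On this event $s$ therefore has both with tolerance $\epsilon$, and it is $\epsilon$-ordered. The transcript and the predictions do not depend on $F_c$. For fixed orderings $s$ is thus linear in $F_c$, which gives exact additivity.
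\end{proof}

\section{Proof for Theorem~\ref{thm:low}}\label{app:low}

Replace each loss $F$ by $w\mapsto(L_2/L_1^2)F(L_1w/L_2)$ and each $\eta_t$ by $L_2\eta_t$. This rescales the trajectory, and it multiplies all utilities and both claimed bounds by $L_2/L_1^2$. We may thus assume $L_1=L_2=1$. Write $\psi_1=\psi(a_1)$, $A_t=\sum_{l<t}\eta_l$ and $A=A_{T+1}$.

\subsection{The Instances}

Fix a smooth $\beta:\R\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[1/8,7/8]$. For an interval $J=[l,l+r)$ and a phase $\theta$, define the bump
\[
g_{J,\theta}(u,z)=\kappa\rho^2\,\beta\bigl((u-l)/r\bigr)\sin(z/\rho+\theta),\qquad\rho=\min\{1,r\}.
\]
Call $[l+r/8,\,l+7r/8]$ the \emph{core} of $J$. Since $\rho\le1$ and $\rho\le r$, all first and second derivatives of the bump are $O(\kappa)$. Choose the absolute constant $\kappa\le1/8$ so that every sum $g$ of bumps on disjoint intervals has $\|\nabla g\|\le1/4$ and $\|\nabla^2g\|\le1$.

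Write $w=(u,z,z')$ and start from $w^1=0$. For such a sum $g$ and for $|\alpha|\le1/4$, take
\[
F_1=-u/2+g(u,z)+\alpha z',\qquad F_j=-u/2\quad(j\ne1),\qquad F_c=(z+z')/2.
\]
These losses satisfy Assumption~\ref{ass}. For $S\ne\emptyset$,
\begin{equation}\label{eq:X}
U_t(S)=\frac{\one\{1\in S\}}{2|S|}\,\eta_t\bigl(\partial_zg(u_t,z_t)+\alpha\bigr).
\end{equation}
Put $X=\sum_t\eta_t(\partial_zg(u_t,z_t)+\alpha)$. Then $U(S\cup\{1\})-U(S\cup\{2\})$ has the sign of $X$ for all $S\subseteq I\setminus\{1,2\}$. Moreover $\phi_1=XH_N/(2N)$ and $X\phi_2\le0$. For part~1 it therefore suffices to find a random instance with
\begin{equation}\label{eq:goal}
\PP\bigl(|X|\ge c\Psi\ \text{ and }\ X(s_1-s_2)\le0\bigr)\ge c.
\end{equation}
Averaging then gives a fixed instance. On the event in~\eqref{eq:goal} we have $|s_1-\phi_1|+|s_2-\phi_2|\ge|\phi_1-\phi_2|$, which gives the bound on the expected error.

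The coordinate $u$ always increases:
\begin{equation}\label{eq:clock}
\eta_t/4\le u_{t+1}-u_t\le3\eta_t/4,\qquad A_t/4\le u_t\le3A_t/4.
\end{equation}
We use a simple \emph{crossing bound}. If an increasing walk crosses an interval of length $L$, and every step that meets the interval has length at most $d$, then the steps that start in the interval have total length at least $L-d$. We also use $(1-p)^{1/p}\ge1/4$, which holds since $p\le1/2$.

\subsection{The Case $\Psi^2\le128\psi_1^2$}

Take $\alpha=0$ and one bump on $[0,a_1/2)$, with $\theta$ uniform on $\{0,\pi\}$. With probability at least $(1-p)^{K-1}\ge1/4$, client $1$ is absent from all rounds of $E_1$ after the first. On this event, $(u_t,z_t)=(A_t/2,0)$ for $t\in E_1$, and $u_t\ge a_1/2$ afterwards. As $\nabla g(0,0)=0$, the transcript does not depend on $\theta$.

The condition $\eta_2\ge\eta_1/2$ gives $\eta_1\le2a_1/3$, so the steps in $E_1$ have length at most $a_1/3$. The core has length $3a_1/8$. By the crossing bound, the rounds that start in the core have $\sum\eta_t\ge a_1/12$. Hence $|X|\ge\kappa\psi_1/24$, and the two phases give opposite values of $X$. This proves~\eqref{eq:goal}.

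By~\eqref{eq:X}, the two versions of column $\{1\}$ of $\mathcal U$ are at $\ell_1$ distance at least $|X|$. So $\E\|\mathcal U-\hat{\mathcal U}\|_1\ge c\psi_1$, which proves part~2 in this case.

\subsection{The Case $\Psi^2>128\psi_1^2$}

Here we hide many bumps. The bumps that are seen alter the speed of $u$, so we place bumps only where the learning rate is stable under the uncertainty in~\eqref{eq:clock}.

\emph{Step 1: the intervals.}
Let $\lambda(x)=\eta_t$ for $x\in[A_t,A_{t+1})$, and $\lambda(x)=0$ for $x\ge A$. For integers $j\ge0$, put
\[
\lambda_j=\lambda(2^ja_1),\qquad Q(x)=Kx\min\{1,Kx\}^2,\qquad\gamma_j=2^ja_1Q(\lambda_j).
\]
Only finitely many $\gamma_j$ are nonzero. Since $K\lambda_j\le a_1$, we have $\gamma_j\le2^j\psi_1^2$. For $b\ge3$ and $t\in E_{b-1}$, we have $K\eta_t\ge a_b$ and thus $\eta_tQ(\eta_t)\ge\psi(a_b)^2/K$. Hence
\[
\Psi^2\le2\psi_1^2+\int_{a_1}^\infty Q(\lambda(x))\,dx\le2\psi_1^2+\sum_j\gamma_j.
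\]
Call $j\ge2$ \emph{good} if $\lambda_{j+3}\ge\lambda_j/16>0$. We always have $\gamma_{j+3}\le8\gamma_j$. If $j\ge2$ is not good, then $\gamma_{j+3}\le\gamma_j/2$, because $Q(x/16)\le Q(x)/16$. Therefore
\[
\sum_j\gamma_j\le31\psi_1^2+\frac12\sum_j\gamma_j+8\sum_{j\text{ good}}\gamma_j,
\qquad\text{and so}\qquad
\Psi^2\le64\psi_1^2+16\sum_{j\text{ good}}\gamma_j.
\]
For each good $j$, put $r_j=K\lambda_j\le a_1$. Place $\lfloor2^ja_1/r_j\rfloor$ disjoint intervals of length $r_j$ in the window $[2^ja_1,2^{j+1}a_1)$. Let $\mathcal J$ be the family of all these intervals. Then
\begin{equation}\label{eq:V}
V^2:=\sum_{J\in\mathcal J}\psi(|J|)^2\ge\frac12\sum_{j\text{ good}}\gamma_j\ge\frac{\Psi^2}{64}.
\end{equation}

Consider a good window. Since $\lambda_{j+3}>0$, we have $u_{T+1}\ge A/4>2^{j+1}a_1$, so the trajectory crosses it. A step that meets the window starts at $u_t\ge2^ja_1-3a_1/4\ge\frac34 2^ja_1$. For such a step, \eqref{eq:clock} gives $A_t\ge2^ja_1$ and hence $\eta_t\le\lambda_j$. A step that starts in the window has $A_t<2^{j+3}a_1$ and hence $\eta_t\ge\lambda_j/16$.

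Let $J\in\mathcal J$ have length $r$. Since $K\ge2$, the steps that meet $J$ have length at most $3r/8$. The steps that start in $J$ have length at least $r/(64K)$. With the crossing bound, this shows that on every trajectory
\begin{equation}\label{eq:pass}
\#\{t:u_t\in J\}\le64K,\qquad\sum_{t:\,u_t\in J}\eta_t\le6r,\qquad\sum_{t:\,u_t\in\text{core of }J}\eta_t\ge r/2.
\end{equation}

\emph{Step 2: the hidden contribution.}
Let $g=\sum_{J\in\mathcal J}g_{J,\theta_J}$, with independent phases uniform modulo $2\pi$. Call $J$ \emph{hidden} if client $1$ is absent from all rounds with $u_t\in J$. Put
\[
Y_J=\sum_{t:\,u_t\in J}\eta_t\,\partial_zg(u_t,z_t),\qquad W=\sum_{J\text{ hidden}}Y_J,\qquad Z=\sum_{J\text{ not hidden}}Y_J.
\]
Then $X=\alpha A+Z+W$, and $(W,Z)$ does not depend on $\alpha$. By~\eqref{eq:pass}, $|Y_J|\le6\kappa\psi(|J|)$.

Order the intervals from left to right, and let $t_J\ge2$ be the first round with $u_t\in J$. Condition on $t_J$, on the phases of the earlier intervals, and on the selections before $t_J$. The relative phase $\vartheta=\theta_J+z_{t_J}/\rho$ is then uniform and independent of the remaining selections. Replacing $\vartheta$ by $\pi-\vartheta$ reflects the bump in the line $z=z_{t_J}$. For fixed selections it therefore reflects the passage through $J$. This keeps each $u_t$ of the passage and the hidden status of $J$, and it negates $Y_J$. Hence $W$ and $Z$ are both sums of martingale differences.

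Under the same conditioning, client $1$ is absent from all rounds $t_J\le t<t_J+64K$ with probability at least $(1-p)^{64K}\ge4^{-96}$, independently of $\vartheta$. In that event $J$ is hidden and $z_t$ is constant during the passage. Then~\eqref{eq:pass} gives $|Y_J|\ge\kappa\psi(|J|)\,|\cos\vartheta|/2$. Consequently,
\begin{equation}\label{eq:hid}
\E\bigl[|Y_J|\,\one\{J\text{ hidden}\}\bigr]\ge c\,\psi(|J|).
\end{equation}
Orthogonality of martingale differences gives $\E W^2\ge cV^2$ and $\E Z^2\le CV^2$. Inequality~\eqref{eq:pin} gives $\E W^4\le CV^4$. By the Paley--Zygmund and Chebyshev inequalities, there are absolute constants $0<c_1\le\kappa$, $c_2>0$ and $C_1\ge1$ with
\[
\PP\bigl(|W|\ge2c_1V,\ |Z|\le C_1V\bigr)\ge c_2.
\]
We always have $|Z|\le\kappa A$, and $V\le\sum_J|J|\le A$. So $B:=\min\{C_1V,\kappa A\}+c_1V$ is at most $A/4$. Draw $\alpha$ independently, with $\alpha A$ uniform on $[-B,B]$. The event
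\[
\mathcal E=\bigl\{|W|\ge2c_1V,\ |\alpha A+Z|\le c_1V\bigr\}
\]
then has probability at least $c_2c_1/(C_1+c_1)$.

\emph{Step 3: flipping the hidden bumps.}
Fix the selections, $\alpha$ and the randomness of the rule. Consider the map that adds $\pi$ to the phase of every hidden interval. By induction over the rounds, it changes neither the trajectory nor the transcript. It therefore preserves $s$, $Z$ and the set of hidden intervals, and it negates $W$. On the phase vectors with a given hidden set, it is a translation that maps this set of vectors onto itself. So it preserves the law of the phases.

The map also preserves $\mathcal E$. On $\mathcal E$ we have $|X|\ge c_1V$, and $X$ has the sign of $W$. Hence $X(s_1-s_2)\le0$ on at least half of $\mathcal E$, in probability. Together with~\eqref{eq:V}, this proves~\eqref{eq:goal}.

The same map preserves $\hat{\mathcal U}$. By~\eqref{eq:X}, it moves column $\{1\}$ of $\mathcal U$ by at least $\sum_{J\text{ hidden}}|Y_J|$ in $\ell_1$. The triangle inequality, \eqref{eq:hid} and $|J|\le a_1$ give
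\[
\E\|\mathcal U-\hat{\mathcal U}\|_1\ge c\sum_J\psi(|J|)\ge cV^2/\psi_1.
\]
Part~2 follows from~\eqref{eq:V} by averaging over the instance. \qed

\section{Proof for Proposition~\ref{prop:gamma}}

After the rescaling in Appendix~\ref{app:low}, we have $L_1=L_2=\eta_t=1$.

\emph{Step 1: one round.}
Choose a prime $P\in[2m,4m]$. For $\sigma\in\{0,1\}$, let $\mathcal P_\sigma$ be the set of polynomials over $\mathbb F_P$ of degree at most $m$ whose coefficient of degree $m$ is $\sigma$. Take an orthonormal basis of $\R^{P^2+1}$ consisting of $o$ and vectors $o_{x,y}$ for $x,y\in\mathbb F_P$. For a polynomial $\pi$, put $\mu_\pi=P^{-1}\sum_xo_{x,\pi(x)}$. Distinct polynomials in $\mathcal P_0\cup\mathcal P_1$ agree at no more than $m\le P/2$ points. Their vectors $\mu_\pi$ are therefore at distance at least $2\rho$, where $\rho=1/(2\sqrt P)$.

Fix a smooth $\omega:\R\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Define
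\[
\Phi(v)=\rho\,\langle v,o\rangle\sum_{\pi\in\mathcal P_1}\omega\bigl(\|v-\mu_\pi\|^2/\rho^2\bigr).
\]
The summands have disjoint supports, on which $|\langle v,o\rangle|\le\rho$. So $|\Phi|$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ are bounded by an absolute constant.

Define a law $\PP_\sigma$ as follows. Draw $\pi$ uniformly from $\mathcal P_\sigma$, and draw $x_2,\dots,x_N$ independently and uniformly from $\mathbb F_P$. Put $v_1=o$, and $v_j=o_{x_j,\pi(x_j)}$ for $j\ge2$. The values of $\pi$ at any $m$ distinct points are independent and uniform. Hence any $m$ of the vectors $v_j$ have the same joint law under $\PP_0$ and $\PP_1$.

Let $S\subseteq I\setminus\{1\}$ have size $k-1$. Then $\Phi(\bar v_S)=0$, and $Y_k:=\Phi(\bar v_{S\cup\{1\}})$ lies in $[0,\rho/k]$. For $k\le m$ we have $\E_1Y_k=\E_0Y_k$. Given $\pi$, the vectors $v_2,\dots,v_N$ are independent unit vectors with mean $\mu_\pi$, so $\E\|\bar v_{S\cup\{1\}}-\mu_\pi\|^2\le2/k$. If $k\ge512m$, then $\bar v_{S\cup\{1\}}$ is within $\rho/2$ of $\mu_\pi$ with probability at least $1-32P/k\ge3/4$. In that event $Y_k=\sigma\rho/k$. Thus $\E_1Y_k-\E_0Y_k\ge\rho/(2k)$ for these $k$. For $m<k<512m$, the difference is at least $-\rho/k$. If $N/m$ exceeds a large absolute constant, then
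\[
D:=\frac1N\sum_{k=1}^N(\E_1Y_k-\E_0Y_k)\ge\frac\rho N\Bigl(\frac12\ln\frac N{512m}-\ln512\Bigr)\ge\frac{c\ln(N/m)}{N\sqrt m}.
\]

\emph{Step 2: the training run.}
Fix $\sigma$, and draw independent copies $(v_j^t)_{j\in I}$ from $\PP_\sigma$ for $t=2,\dots,T$. Write $w=(u,\xi_2,\dots,\xi_T)$ with $\xi_t\in\R^{P^2+1}$, and start from $w^1=0$. With $\beta$ as in Appendix~\ref{app:low}, let $\beta_t(u)=\beta(2u-t+3/2)$. Take
\[
F_j=-\frac u2-\kappa\sum_{t=2}^T\beta_t(u)\sin\langle v_j^t,\xi_t\rangle,\qquad F_c=-\kappa'\sum_{t=2}^T\beta_{t+1}(u)\,\Phi(\xi_t/\kappa).
\]
At most one $\beta_t$ is nonzero at any point. So Assumption~\ref{ass} holds for small absolute constants $\kappa$ and $\kappa'$. The test loss depends neither on $\sigma$ nor on the vectors drawn.

The function $\beta_t$ equals $1$ near $(t-1)/2$, where all the other $\beta_l$ vanish. By induction, round $t\ge2$ starts with $u=(t-1)/2$ and $\xi_t=0$. The update of client $j$ in that round adds $1/2$ to $u$, adds $\kappa v_j^t$ to $\xi_t$, and changes nothing else. Only $m$ of the vectors $v_j^t$ are revealed, so the transcript has the same law for $\sigma=0$ and $\sigma=1$.

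We have $U_1=0$, and $U_t(S)=F_c(w^t)+\kappa'\Phi(\bar v_S^t)$ for $t\ge2$ and $S\ne\emptyset$. The terms $F_c(w^t)$ are functions of the transcript. Hence $\E_1\phi_1-\E_0\phi_1=\kappa'(T-1)D$. If $s_1$ is not integrable, the claim is immediate. Otherwise $\E_1s_1=\E_0s_1$, so $\E_\sigma|s_1-\phi_1|\ge\kappa'(T-1)D/2$ for some $\sigma$. Averaging gives a fixed instance with the same bound. \qed

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{shapley} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}, 1953.
\bibitem{wang} T. Wang, J. Rausch, C. Zhang, R. Jia, and D. Song, ``A principled approach to data valuation for federated learning,'' in \emph{Federated Learning: Privacy and Incentive}, 2020.
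\bibitem{fan} Z. Fan, H. Fang, Z. Zhou, J. Pei, M. P. Friedlander, C. Liu, and Y. Zhang, ``Improving fairness for data valuation in horizontal federated learning,'' arXiv:2109.09046, 2021.
\bibitem{ghorbani} A. Ghorbani and J. Zou, ``Data Shapley: Equitable valuation of data for machine learning,'' in \emph{ICML}, 2019.
\bibitem{jia} R. Jia \emph{et al.}, ``Towards efficient data valuation based on the Shapley value,'' in \emph{AISTATS}, 2019.
\bibitem{inrun} J. T. Wang, P. Mittal, D. Song, and R. Jia, ``Data Shapley in one training run,'' in \emph{ICLR}, 2025.
\bibitem{ghosh} B. Ghosh \emph{et al.}, ``History-aware and dynamic client contribution in federated learning,'' in \emph{ECAI}, 2025.
\bibitem{tamine} M. Tamine, B. Heymann, M. Vono, and P. Loiseau, ``An asymptotic analysis of the Shapley value for dataset valuation,'' arXiv:2607.03374, 2026.
\bibitem{ht} D. G. Horvitz and D. J. Thompson, ``A generalization of sampling without replacement from a finite universe,'' \emph{J. Amer. Statist. Assoc.}, vol.~47, 1952.
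\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{NeurIPS}, 2014.
\bibitem{fedvarp} D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi, ``FedVARP: Tackling the variance due to partial client participation in federated learning,'' in \emph{UAI}, 2022.
\bibitem{witter} R. T. Witter, Y. Liu, and C. Musco, ``Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values,'' arXiv:2506.11849, 2025.
\bibitem{liu} Z. Liu, K. Lee, Y. Zhang, and W. Tang, ``First-order efficiency for probabilistic value estimation via a statistical viewpoint,'' arXiv:2605.02827, 2026.
\bibitem{bakhvalov} N. S. Bakhvalov, ``On the approximate calculation of multiple integrals,'' \emph{J. Complexity}, vol.~31, 2015 (Russian original, 1959).
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, 1979.
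\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.
\end{thebibliography}

\end{document}
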